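\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\begin{document}
\title{On the Joint Dependence of Linear Network Solvability on the Finite Field and the Block Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Das and Rai proved that, for every rate $k/n$, any finite or co-finite set of primes is the set of characteristics over which some network has a rate $k/n$ linear solution. We study the finer question of which pairs $(\F,d)$ admit a $(dk,dn)$ linear solution over the finite field $\F$. We show that a single network can impose a separate system of matrix equations at every block length $d$, provided that the $d$-th system has size $O(d^{2-\epsilon})$ and that each of its equations can be computed in time polynomial in $\log d$. The block lengths at which the network is solvable are then exactly those forced by these systems and by concatenation of codes. The exponent $2$ is optimal: the statement is false for size $O(d^2\log d)$. In particular, a sequence of finite/co-finite sets of primes $P_d$, given explicitly within the same bounds, is the sequence of characteristic sets of a network if and only if $P_d\cap P_{d'}\subseteq P_{d+d'}$ for all $d,d'$.

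If finitely many block lengths are ignored over each field, the size and time restrictions disappear and we obtain a complete classification. The solvable block lengths over $\F_q$ are eventually the multiples of a number $g(q)$. The functions $g$ that occur are exactly those for which $g(q^e)\mid g(q)\mid e\,g(q^e)$ and the relation $g(q)\mid d$ is recursively enumerable. All the networks can be taken to be multiple-unicast.
\end{abstract}

\section{Introduction}
Network coding, introduced by Ahlswede \textit{et al.} \cite{ahlswede}, lets the nodes of a network combine the symbols that they receive. For multicast networks, linear combinations over any large enough finite field reach the capacity \cite{li}. For general networks linear codes may fall short of the capacity \cite{insuff}, and their performance depends on two choices: the field and the block length.

Fix positive integers $k$ and $n$. A $(dk,dn)$ linear code carries $dk$ symbols of each message with $dn$ uses of each edge. Its rate is $k/n$, and we call $d$ its block length. This paper asks which sets of pairs (field, block length) can be the set of pairs for which a network is linearly solvable. Earlier work has approached this question from two sides.

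\begin{itemize}
\item \textit{Dependence on the field}\\
The Fano and non-Fano networks separate characteristic $2$ from the odd characteristics \cite{insuff}. Dougherty \textit{et al.} \cite{poly} showed that scalar linear solvability can express the solvability of any system of integer polynomial equations. Rai and Dey \cite{rai} realized every finite/co-finite set of characteristics for vector linear codes. Das and Rai \cite{source} extended this to every rate $k/n$, and their theorem is our starting point. They also bounded the linear coding capacity in the excluded characteristics by linear rank inequalities; see \cite{pena} for recent work in that direction. In the networks of \cite{rai,source} the block length plays no part: over a given field either every $d$ works or none does.

\item \textit{Dependence on the block length}\\
M\'edard \textit{et al.} \cite{medard} gave a network that needs block length $2$, and Das and Rai \cite{dim} gave networks with any prescribed least block length. In \cite{vary} they showed that the set of admissible characteristics can change with the block length. For matroids, K\"uhne \textit{et al.} \cite{kpy} used the Weyl algebra to obtain an example that is multilinear in every prime characteristic but not in characteristic $0$. Solvability at an unspecified block length is undecidable, for linear codes \cite{ky} and for general codes \cite{ctli}. Non-computable characteristic sets occur for matroids over division rings \cite{skew}. These results give particular patterns of dependence, or show that the pattern is hard to compute. They do not say which patterns are possible.
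\end{itemize}

\subsection{Contributions of this paper}
\begin{itemize}
\item \textit{First contribution: a prescribed condition at every block length}\\
Let $\Phi_1,\Phi_2,\ldots$ be systems of equations in non-commuting unknowns. Assume that $\Phi_d$ has size $O(d^{2-\epsilon})$ and that each of its equations is computable in time polynomial in $\log d$. We construct one network whose solvable block lengths over any finite field are the sums of numbers $d\mu$ such that $\Phi_d$ has a solution in $\mu\times\mu$ matrices over that field (Theorem~\ref{main}). The exponent $2$ cannot be increased (Theorem~\ref{sharp}). As a consequence, within the same bounds, a different finite/co-finite set of characteristics can be prescribed at each block length, subject only to closure under concatenation (Corollary~\ref{sets}). The theorem of \cite{source} is the case of a constant sequence.

\item \textit{Second contribution: a classification for large block lengths}\\
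Over each field, the solvable block lengths agree with the multiples of their greatest common divisor up to finitely many exceptions. We give necessary and sufficient conditions for a function of the field to be this divisor for some network (Theorem~\ref{period}). There is no restriction on size or running time here.
\end{itemize}
Both results concern exact linear solvability. We make no claim about non-linear codes, or about a gap in linear coding capacity over the excluded fields.

The shape of Theorem~\ref{main} is modelled on McKenzie's theorem on the sizes of finite models of identities \cite{mckenzie}. Our proof first forces a tensor product of shift matrices by finitely many equations that work over every field. It then stores $d^{2-\epsilon}$ unknowns in a bounded number of matrices of order $O(d)$, and checks all the equations between them at once. We borrow the von Staudt encoding of equations \cite{poly,kpy}, Cook's tableau \cite{cook}, Strassen's device for extracting independent products from a matrix product \cite{strassen}, and a theorem on in-place computation \cite{bgt}.

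\subsection{Organization of the paper}
Section~\ref{prelim} contains the definitions. Section~\ref{exact} presents the network for a given sequence of systems and proves that the exponent is optimal. The two lemmas on which it rests are proved in Appendices~\ref{appA} and~\ref{appB}. Section~\ref{large} gives the classification for large block lengths, Section~\ref{unicast} treats multiple-unicast networks, and Section~\ref{concl} concludes the paper.

\section{Preliminaries}\label{prelim}
A network is a finite directed acyclic graph, possibly with parallel edges. Each source generates an independent message, and each terminal demands a message. In a $(k,n)$ linear code over a finite field $\F$, messages lie in $\F^k$, and each edge carries a vector of $\F^n$ that is a linear function of the inputs of its tail. The code is a \emph{solution} if every terminal recovers its demand as a linear function of its inputs.

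The integers $k,n\geq 1$ are arbitrary but fixed. For a network $\N$ put
\[
\D_\N(\F)=\{d\geq 1:\ \N \text{ has a } (dk,dn) \text{ linear solution over } \F\}.
\]
Thus $\N$ has a rate $k/n$ linear solution over $\F$ when this set is non-empty. Concatenating codes, extending scalars and restricting scalars give
\begin{equation}\label{closure}
\D_\N(\F_q)+\D_\N(\F_q)\subseteq \D_\N(\F_q),\qquad
\D_\N(\F_q)\subseteq \D_\N(\F_{q^e}),\qquad
e\,\D_\N(\F_{q^e})\subseteq \D_\N(\F_q).
\end{equation}

A \emph{system} is a finite set of polynomial equations with integer coefficients in non-commuting unknowns. A \emph{solution of order} $\mu\geq1$ over $\F$ is a solution in $\mu\times\mu$ matrices over $\F$. A \emph{standard system of size} $N$ has unknowns $x_0,\ldots,x_{N-1}$, with $x_0=0$ and $x_1=1$, and equations
\begin{equation}\label{standard}
x_{\pi_0(j)}=x_{\pi_1(j)}+x_{\pi_2(j)}x_{\pi_3(j)}\qquad(0\leq j<N).
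\end{equation}
Any system can be made standard without changing the orders of its solutions over any field: introduce an unknown for $-1$ and for each subexpression, and pad with trivial equations. This takes polynomial time when coefficients are written in binary and monomials are written out as products.

A sequence $(\Phi_d)_{d\geq1}$ of standard systems is \emph{explicit} if the size of $\Phi_d$, and the four indices in its $j$-th equation, can be computed from $d$ and $j$ in time polynomial in the number of binary digits of $d$. We abbreviate this bound to ``polynomial in $\log d$''. We write $[\mathcal{P}]$ for $1$ if the statement $\mathcal{P}$ is true and for $0$ otherwise. Every integer divides $0$, and $0$ divides only $0$.

\section{A network having a $(dk,dn)$ linear solution iff the field and the block length satisfy given conditions}\label{exact}

\subsection{Network for a given sequence of systems}
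The first lemma turns one system into a network. It is a form of the von Staudt construction, in the spirit of \cite{poly,kpy}.

\begin{lemma}\label{net}
For every system $\Sigma$ there is a network $\N$ such that, over every finite field $\F$, the set $\D_\N(\F)$ is the set of orders of the solutions of $\Sigma$.
\end{lemma}

Appendix~\ref{appA} contains the proof. The second lemma replaces infinitely many systems by one, and is the main step.

\begin{lemma}\label{one}
Let $\epsilon>0$, and let $(\Phi_d)$ be an explicit sequence of size $O(d^{2-\epsilon})$. There is a system $\Sigma$ which has a solution of order $D$ over a field $\F$ if and only if
\begin{equation}\label{sum}
D=d_1\mu_1+\cdots+d_s\mu_s,\quad\text{where each $\Phi_{d_i}$ has a solution of order $\mu_i$ over $\F$.}
\end{equation}
\end{lemma}

Appendix~\ref{appB} contains the proof.

\begin{theorem}\label{main}
Let $k,n\geq1$ and $\epsilon>0$, and let $(\Phi_d)$ be an explicit sequence of size $O(d^{2-\epsilon})$. There is a network which, for every finite field $\F$ and every $D\geq1$, has a $(Dk,Dn)$ linear solution over $\F$ if and only if $D$ has the form \eqref{sum}.
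\end{theorem}
\begin{IEEEproof}
Apply Lemma~\ref{net} to the system given by Lemma~\ref{one}.
\end{IEEEproof}

\subsection{Network having a given set of characteristics at each block length}
\begin{corollary}\label{sets}
Let $\epsilon>0$. For each $d$, let a list of $O(d^{2-\epsilon})$ positive integers be given. Let $P_d$ be either the set of primes dividing some member of the list, or the complement of this set. Assume that the length of the list, its $j$-th member, and the choice between the two cases are computable in time polynomial in $\log d$. Then the following are equivalent.
\begin{enumerate}
\item There is a network which, for all $d$ and $\F$, has a $(dk,dn)$ linear solution over $\F$ if and only if the characteristic of $\F$ belongs to $P_d$.
\item $P_d\cap P_{d'}\subseteq P_{d+d'}$ for all $d,d'\geq1$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
The first statement implies the second by \eqref{closure}. For the converse, let $a_d$ be the product of the $d$-th list. Let $\Phi_d$ build each member of the list by doubling and adding, multiply the members together, and impose $a_d=0$ in the first case or $a_dx=1$ in the second. Allot the same number of equations, polynomial in $\log d$, to every member. The sequence is then explicit and has size $O(d^{2-\epsilon/2})$.

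In characteristic $p$, the system $\Phi_d$ has solutions of all orders if $p\in P_d$, and has none otherwise. The set $\{d:p\in P_d\}$ is closed under addition. So \eqref{sum} holds if and only if $p\in P_D$, and Theorem~\ref{main} applies.
\end{IEEEproof}

A constant sequence $P_d=P$ gives the theorem of \cite{source}. The list $1,2,\ldots,d$ gives a single network which, in every characteristic $p$, has a $(dk,dn)$ linear solution if and only if $d\geq p$. The list $1,2,\ldots,\lfloor d^{3/2}\rfloor$ moves this threshold to $p^{2/3}$.

\subsection{The exponent $2$ is optimal}
Every network is described by \eqref{sum} for some explicit sequence of size $O(d^3)$. Indeed, let $\Phi_d$ spell out, entry by entry, the matrix equations for a $(dk,dn)$ solution. A solution of $\Phi_d$ of order $\mu$ is then a $(\mu dk,\mu dn)$ solution of the network. So the form of Theorem~\ref{main} is the general one. The restriction on size, however, is needed.

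\begin{theorem}\label{sharp}
There is an explicit sequence of size $O(d^2\log d)$ for which no network satisfies the conclusion of Theorem~\ref{main}.
\end{theorem}
\begin{IEEEproof}
Let $\nu_d$ be $d^2$ times the number of binary digits of $d$. Let $\Phi_d$ state that $d\cdot 1=0$ and $x^{2^{\nu_d}}=-1$, using $\nu_d$ squarings. Suppose that a network $\N$ satisfies the conclusion, and let $p$ be an odd prime.

In characteristic $p$, every $d_i$ in \eqref{sum} is a multiple of $p$. Hence $p\in\D_\N(\F_{p^e})$ if and only if $\Phi_p$ has a scalar solution in $\F_{p^e}$, that is, if and only if $2^{\nu_p+1}\mid p^e-1$. Such $e$ exist. The largest power of $2$ dividing $p^e-1$ is at most $ep^2$, so each of them satisfies
\begin{equation}\label{lower}
e\geq 2^{\nu_p+1}/p^2 .
\end{equation}

On the other hand, the $(pk,pn)$ solutions of $\N$ are the points of an affine variety over $\F_p$. It is defined by $r=O(p^2)$ equations of bounded degree $\delta$ in $v=O(p^2)$ variables. By Bombieri's bound \cite{bombieri}, its zeta function is a rational function with at most $B=(4\delta+9)^{v+r}$ zeros and poles in total. So its number of points over $\F_{p^e}$ satisfies a linear recurrence in $e$ of order at most $B$. This number is not always zero, and therefore it is non-zero for some $e\leq B=2^{O(p^2)}$. For large $p$ this contradicts \eqref{lower}.
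\end{IEEEproof}

\section{Classification of the solvable block lengths up to finitely many over each field}\label{large}
Let $g_\N(q)$ be the greatest common divisor of $\D_\N(\F_q)$, with $g_\N(q)=0$ if the set is empty. The set is closed under addition. So, when it is non-empty, it consists of all but finitely many positive multiples of $g_\N(q)$.

\begin{theorem}\label{period}
Let $k,n\geq1$, and let $g$ be a function from the prime powers to the non-negative integers. There is a network $\N$ with $g_\N=g$ if and only if both of the following hold.
\begin{enumerate}
\item $g(q^e)$ divides $g(q)$, and $g(q)$ divides $e\,g(q^e)$, for all $q$ and all $e\geq1$.
\item The set $\{(q,j): j\geq1,\ g(q)\mid j\}$ is recursively enumerable.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We begin with necessity. The first condition follows from \eqref{closure}. Membership in $\D_\N(\F_q)$ can be decided by exhaustive search. Also, $g_\N(q)\mid j$ if and only if some non-empty finite subset of $\D_\N(\F_q)$ has greatest common divisor dividing $j$. This gives the second condition.

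For sufficiency, take a machine that prints the set in the second condition, writing numbers in unary. Given $d$, run it for as many steps as $d$ has binary digits. Let $Q_d$ be the set of $q$ for which it has printed a pair $(q,j)$ with $j\mid d$. For $q\in Q_d$ of characteristic $p$, find by exhaustive search a monic integer polynomial $f_q$ with $\F_p[x]/(f_q)\cong\F_q$. Let $\Phi_d$ be a standard form of the system
\[
u_qu_{q'}=[q=q']u_q,\qquad \sum_{q\in Q_d}u_q=1,\qquad p\,u_q=0,\qquad u_qx_q=x_qu_q,\qquad u_qf_q(x_q)=0 .
\]
The whole of $\Phi_d$ can be written in time polynomial in $\log d$. Let $\N$ be the network of Theorem~\ref{main}.

Consider a solution of $\Phi_d$ of order $\mu$ over a field $\F_r$. The space $\F_r^\mu$ is the direct sum of the images of the $u_q$. If $u_q\neq0$, then $q$ and $r$ are powers of the same prime. Let $\F_{r^e}$ be the compositum of $\F_q$ and $\F_r$. All irreducible factors of $f_q$ over $\F_r$ have degree $e$, so $e$ divides the rank of $u_q$. Moreover,
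\[
g(r)\mid e\,g(r^e)\mid e\,g(q)\mid ed .
\]
Summing over $q$ gives $g(r)\mid d\mu$. By \eqref{sum}, every member of $\D_\N(\F_r)$ is a multiple of $g(r)$. In particular, this set is empty if $g(r)=0$.

If $g(r)>0$, then the pair $(r,g(r))$ is eventually printed. So $r\in Q_d$ for every sufficiently large multiple $d$ of $g(r)$. For such $d$, taking $u_r=1$, the other $u_q$ zero, and $x_r$ a root of $f_r$ solves $\Phi_d$ in $\F_r$. Hence $d\in\D_\N(\F_r)$, and $g_\N(r)=g(r)$.
\end{IEEEproof}

For example, $g$ may be any computable function of the characteristic. If we record only whether $g$ vanishes, we obtain the exact range of validity of the theorem of \cite{source}.

\begin{corollary}\label{re}
Let $P$ be a set of primes. Some network has a rate $k/n$ linear solution exactly over the finite fields with characteristic in $P$ if and only if $P$ is recursively enumerable.
\end{corollary}
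\begin{IEEEproof}
Necessity follows from the second condition of Theorem~\ref{period}. For sufficiency take $g(p^e)=[p\in P]$.
\end{IEEEproof}

\section{Multiple-unicast networks having the same properties}\label{unicast}
A network is multiple-unicast if each message is generated by one source and demanded by exactly one terminal.

\begin{theorem}
The networks in Theorems~\ref{main} and~\ref{period} and in Corollaries~\ref{sets} and~\ref{re} can be chosen to be multiple-unicast.
\end{theorem}
\begin{IEEEproof}
All these networks come from Lemma~\ref{net}. Its proof first builds a network for rate $1$, and then changes the rate by a step that preserves the multiple-unicast property. Dougherty and Zeger \cite[Theorem II.1]{reversible} showed that any network can be replaced by a multiple-unicast network with the same vector linear solvability, over every finite field and in every dimension. Apply their theorem between the two steps.
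\end{IEEEproof}

\section{Conclusion}\label{concl}
At every rate, one network can impose an arbitrary explicit system of size $O(d^{2-\epsilon})$ at each block length $d$, up to the closure \eqref{sum}. The exponent $2$ cannot be increased. Up to finitely many block lengths over each field, this determines all the ways in which linear solvability can depend on the field and the block length. We have not determined which explicit sequences of size between $d^{2-\epsilon}$ and $d^3$ come from networks.

\appendices
\section{Proof of Lemma~\ref{net}}\label{appA}
\subsection{The case $k=n=1$}
Write $\Sigma$ in standard form. It then has a finite set of symbols, including $0$ and $1$, and equations $f=c+ab$ between them. Add the equation $a=0+a\cdot1$ for every symbol $a$.

The network has three principal messages $x,y,z$. Consider the words $1ab$, $01b$ and $001$, where $a$ and $b$ are symbols. The three positions of a word correspond to $x,y,z$. Put $Y_{100}=x$, $Y_{010}=y$ and $Y_{001}=z$. For every other word $w$ there is an edge carrying a vector $Y_w$, whose tail receives the messages at the positions where $w$ is not $0$. For each position at which $w$ is $1$, a terminal receives $Y_w$ and the other two messages, and demands the message at that position.

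Next consider the following rules $w\leftarrow w',w''$:
\[
1ab\leftarrow 1a0,\,001;\qquad 1ab\leftarrow 10b,\,010;\qquad 01b\leftarrow 11b,\,100;\qquad 1af\leftarrow 10c,\,01b .
\]
The first three are taken for all symbols, and the last for each equation $f=c+ab$. For each rule add a message $u$, and an edge carrying a vector $Z$ computed from $u$ and $Y_w$. One terminal receives $Z,Y_{w'},Y_{w''}$ and demands $u$. Another demands the principal message at the first position where $w$ is $1$, and receives $Z$, $u$ and the other two principal messages.

A solution $(A_a)$ of $\Sigma$ of order $d$ gives a $(d,d)$ solution of the network: take $Y_{1ab}=x+A_ay+A_bz$, $Y_{01b}=y+A_bz$ and $Z=u+Y_w$.

Conversely, take a $(d,d)$ linear solution. The coefficient of $Y_w$ at each position where $w$ is $1$ is invertible. For a given rule write $Z=Gu+HY_w$. The second terminal of the rule shows that $H$ is invertible. The first terminal must multiply $Z$ by $G^{-1}$, and must cancel $G^{-1}HY_w$. So $Y_w$ is a linear function of $Y_{w'}$ and $Y_{w''}$.

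Change bases in $x,y,z$ so that $Y_{111}=x+y+z$. Multiply each $Y_w$ by an invertible matrix so that its first non-zero coefficient is the identity. Write $Y_{1a0}=x+A_ay$ and $Y_{10b}=x+B_bz$, where $A_0=B_0=0$. The first two rules give $Y_{1ab}=x+A_ay+B_bz$, and hence $A_1=B_1=I$. The third gives $Y_{01b}=y+B_bz$. The fourth gives $B_f=B_c+A_aB_b$. The added equations now show that $B_a=A_a$. So $(A_a)$ is a solution of $\Sigma$ of order $d$.

\subsection{General $k$ and $n$}
Form $\Sigma'$ by adding to $\Sigma$ unknowns $e_{ij}$ for $1\leq i,j\leq kn$. Require that they commute with the old unknowns, that $e_{ij}e_{i'j'}=[j=i']e_{ij'}$, and that $\sum_ie_{ii}=1$. These are matrix units. So the orders of the solutions of $\Sigma'$ are the numbers $knd$, where $d$ is the order of a solution of $\Sigma$.

Take the rate $1$ network for $\Sigma'$, and replace each edge by $k$ parallel edges. Replace each message by $n$ messages, generated at $n$ new sources that are each joined to the old source by $k$ edges. In the same way attach $n$ new terminals to each old terminal, one for each part of its demand. A group of $n$ messages of length $dk$ and a group of $k$ edges carrying $dn$ symbols both hold $knd$ symbols. Hence the new network has a $(dk,dn)$ linear solution if and only if the old one has a $(knd,knd)$ linear solution. \hfill$\blacksquare$

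\section{Proof of Lemma~\ref{one}}\label{appB}
We may assume that $\epsilon\leq1$. Fix an integer $R>23/\epsilon$, and put
\[
\rho=R-3,\qquad a=2R-23 .
\]
Then $\rho\geq21$ and $a>(2-\epsilon)R$. We also use a constant $m_0\geq2$, on which finitely many lower bounds will be imposed.

We construct equations for operators on a finite-dimensional space $V$ over $\F$. One of the operators will be an idempotent $E$, and its rank will be the number $D$ of \eqref{sum}. Let $[m]=\{0,\ldots,m-1\}$, and write $\kb{i}{j}$ for the matrix unit in row $i$ and column $j$. The \emph{shift pair} on $\F^m$ is
\[
S=\sum_{t=0}^{m-2}\kb{t+1}{t},\qquad T=\sum_{t=0}^{m-2}\kb{t}{t+1}.
\]
It generates the full matrix algebra, and $1-ST=\kb00$.

\subsection{Forcing nilpotence}
\begin{lemma}\label{nil}
Consider the following conditions on operators $S,S',H$, where $\sim$ denotes similarity:
\begin{equation}\label{nileq}
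(1+S)(1+S')=1,\quad S'\sim S,\quad H^2=H,\quad SH=HSH,\quad S+S'\sim HSH+(1-H)S(1-H).
\end{equation}
Over every field they imply that $S$ is nilpotent. They can be satisfied whenever $S$ is a direct sum of shifts.
\end{lemma}
Each similarity can be written as equations, using a conjugating operator and its inverse as new unknowns.
\begin{IEEEproof}
Let $Z$ be the set of eigenvalues of $S$ in the algebraic closure. Put $\iota(z)=-z/(1+z)$ and $f(z)=z+\iota(z)$. The first two conditions give $\iota(Z)=Z$. The last operator in \eqref{nileq} is the block diagonal part of a block triangular form of $S$. So $f(Z)=Z$, and $f$ is injective on the finite set $Z$.

Since $\iota$ is an involution, $f(\iota(z))=f(z)$. Hence $\iota(z)=z$ on $Z$, which gives $Z\subseteq\{0,-2\}$. If the characteristic is not $2$ and $-2\in Z$, then $f(-2)=-4$ lies in $\{0,-2\}$, which is impossible. So $S$ is nilpotent.

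Now let $S$ be the shift on $\F^m$, and let $H$ project onto the last $\lfloor m/2\rfloor$ coordinates. The powers of $S'=-S(1+S)^{-1}$ have the same ranks as those of $S$. The powers of $S+S'=S^2(1+S)^{-1}$ have the same ranks as those of $S^2$. Thus $S'\sim S$, and both sides of the last condition have Jordan blocks of sizes $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$. Direct sums of solutions are solutions.
\end{IEEEproof}

\subsection{Forcing a tensor product of shifts}
Introduce pairs $(S_b,T_b)$ for $0\leq b<R$, which we call \emph{registers}. Put $L_b=1-S_bT_b$. Impose a copy of \eqref{nileq} on each $S_b$, and require operators of different registers to commute. For all $b\neq c$ introduce an unknown $C_{bc}$, and impose
\begin{gather}
S_bT_bS_b=S_b,\qquad T_b^{m_0-1}S_b^{m_0-1}L_b=L_b,\label{reg1}\\
C_{bc}=L_bL_c+S_bS_cC_{bc},\qquad S_bC_{bc}=T_cC_{bc},\qquad T_bC_{bc}=S_cC_{bc}.\label{reg2}
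\end{gather}
A \emph{standard space} is a space $(\F^m)^{\otimes R}\otimes M$ with $m\geq m_0$, on which register $b$ acts as the shift pair of the $b$-th factor. It satisfies these equations, with $C_{bc}=\sum_t\kb{t,t}{0,0}$ on the factors $b$ and $c$.

\begin{lemma}\label{frame}
Let $V\neq0$ carry commuting registers that satisfy \eqref{reg1} and \eqref{reg2}, with every $S_b$ nilpotent. Then $V$ contains a non-zero standard space $V'$ that is invariant under every operator commuting with at least one register.
\end{lemma}
\begin{IEEEproof}
By \eqref{reg1}, $L_b$ is an idempotent whose kernel is the image of $S_b$. Nilpotence gives
\begin{equation}\label{series}
1=\sum_{t\geq0}S_b^tL_bT_b^t,\qquad C_{bc}=\sum_{t\geq0}S_b^tS_c^tL_bL_c .
\end{equation}

We first find a copy of a shift pair in register $0$. Extend scalars to the algebraic closure, and take a simple submodule for registers $0$ and $1$. It has the form $U_0\otimes U_1$, where $U_b$ is simple for register $b$. By \eqref{series}, $L_bU_b\neq0$.

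For $u\in L_0U_0\otimes L_1U_1$, the tensor $w=C_{01}u$ satisfies $S_0w=T_1w$, $T_0w=S_1w$ and $L_0w=u$. The first two identities say that $w$ is a homomorphism to $U_1$ from the dual of $U_0$, with the roles of $S_0$ and $T_0$ exchanged. By Schur's lemma such homomorphisms form a space of dimension at most $1$, and the non-zero ones are isomorphisms. The third identity shows that $u\mapsto w$ is injective. So each $L_bU_b$ is a line, spanned by a vector $u_b$, and $U_0$ and $U_1$ have the same dimension $m$.

It follows that $S_b$ has a single Jordan block on $U_b$, and that the vectors $S_b^tu_b$ with $t\in[m]$ form a basis. Take $w=\sum_tS_0^tu_0\otimes S_1^tu_1$ and compare coefficients in $T_0w=S_1w$. We get $T_0u_0=0$ and $T_0S_0^tu_0=S_0^{t-1}u_0$ for $1\leq t<m$. So $U_0$ is the shift pair of dimension $m$. This module is absolutely simple and defined over $\F$, and spaces of homomorphisms commute with extension of scalars. Hence it also occurs in $V$ over $\F$.

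Let $V'$ be the sum of all copies of this module for register $0$. Then $V'=\F^m\otimes V''$, and the other registers act on $V''$. Let $b\neq0$ and $v\in L_bV''$. We have $C_{0b}(|0\rangle\otimes v)=\sum_{t\in[m]}|t\rangle\otimes S_b^tv$. Substituting in \eqref{reg2} gives
\[
S_b^mv=0,\qquad T_bv=0,\qquad T_bS_b^tv=S_b^{t-1}v\quad(1\leq t<m).
\]
By \eqref{series}, the vectors $S_b^tv$ span $V''$. So register $b$ also acts on $V'$ as a sum of shift pairs of dimension $m$. The registers generate commuting full matrix algebras on $V'$, and \eqref{reg1} gives $m\geq m_0$. Thus $V'$ is standard.

The last paragraph applies equally with any register in place of register $0$. So, for every $b$, the space $V'$ is the sum of all copies of the $m$-dimensional shift pair for register $b$. It is therefore invariant under any operator that commutes with register $b$.
\end{IEEEproof}

\subsection{Arrays}
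Every further unknown operator on $V$ will be required to commute with at least one register. In the next three subsections we work on a standard space.

Call an operation \emph{definable} if there are finitely many equations, independent of $\F$, $m$ and $M$, with the following property. For every input they have a solution, and in every solution the output has the intended value. Auxiliary unknowns are allowed. Compositions of definable operations are definable.

Unique solutions of recursions give the operators $(1-S_b)^{-1}$ and $(1-T_b)^{-1}$. On two registers $b$ and $c$ they also give
\[
\Delta=L_bL_c+S_bS_c\Delta T_bT_c=\sum_t\kb{t,t}{t,t},\qquad K=L_bL_c+KT_bT_c=\sum_t\kb{0,0}{t,t}.
\]
The swap $\sigma$ of these registers is determined by $\sigma S_b=S_c\sigma$, $\sigma S_c=S_b\sigma$ and $\sigma L_bL_c=L_bL_c$. Finally, suppose that $X$ has the tensor factor $\kb00$ in register $c$. The operator $X'$ obtained by replacing this factor by the identity is definable: it commutes with register $c$ and satisfies $X'L_c=X$. We call this \emph{opening} register $c$.

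An \emph{array of arity} $r$ is a function $X:[m]^r\to\operatorname{End}(M)$. To store it as an operator, split its arguments into a row tuple $i$ and a column tuple $j$, and form
\[
\sum_{i,j}\kb{i,0,\ldots,0}{j,0,\ldots,0}\otimes X(i,j)
\]
on the $\rho+2$ registers $1,\ldots,R-1$, with the identity on register $0$. Equations can express that an unknown has this form. It commutes with register $0$, is fixed on the left by $L_b$ for each unused row register, and is fixed on the right by $L_b$ for each unused column register.

Multiplication by swaps rearranges the row arguments or the column arguments. An argument can also be moved from one side to the other. Suppose that it occupies row register $b$, that column register $b$ is unused, and that register $c$ is unused on both sides. Open register $c$ to get $X'$. Then $KX'$ stores the same array, with this argument in column register $c$. The opposite move uses $X'C_{bc}$. These are the usual cup and cap identities for tensors.

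A move is possible whenever the side that gives has at most $\rho+1$ arguments and the side that receives has at most $\rho$. So we can pass definably between any two ways of storing an array with at most $\rho$ arguments on each side. It follows that, as long as all arities are at most $2\rho-6$, the following operations are definable.
\begin{enumerate}
\item \emph{Integer linear combinations} and \emph{permutations of the arguments}.
\item \emph{Contractions} $Z(i,l)=\sum_jX(i,j)Y(j,l)$, where each of the tuples $i,j,l$ has length at most $\rho$. These are operator products.
\item \emph{Local maps} $X'(s',i)=\sum_s\theta(s',s)X(s,i)$, where $\theta$ is a given array and $s,s'$ have length at most $6$. Reserve six row registers for $s$, store $\theta$ on these registers, open its other registers, and multiply.
\end{enumerate}
The operators found above provide several local maps. The operators $S$ and $T$ shift an argument, and $(1-S)^{-1}$ and $(1-T)^{-1}$ form partial sums. The operator $(1-S)^{-1}L$ adds a dummy argument, and $L(1-T)^{-1}$ sums over an argument. The operators $L$ and $1-TS$ select the values $0$ and $m-1$. The operator $\Delta$ multiplies by $[s=s']$ for two arguments $s,s'$.

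In particular, the \emph{entrywise product}
\begin{equation}\label{small}
X(i)Y(i)=\sum_j\big([i=j]X(i)\big)Y(j)
\end{equation}
is definable in arity at most $\rho-3$. We shall nearly double this arity in Lemma~\ref{product}.

\subsection{Computable arrays and entrywise products}
Introduce unknown arrays $p_0,\ldots,p_{R-1}$ of arity $1$. Using \eqref{small}, impose
\begin{equation}\label{digits}
p_b(i)p_b(i')=[i=i']p_b(i),\qquad \sum_ip_b(i)=1,\qquad p_b(i)p_c(i')=p_c(i')p_b(i).
\end{equation}
For $0\leq d<m^R$ with base $m$ digits $d^{(0)},\ldots,d^{(R-1)}$, put $\Pi_d=\prod_bp_b(d^{(b)})$ and $M_d=\Pi_dM$. Then $M=\bigoplus_dM_d$, and $p_b(i)$ acts on $M_d$ as the scalar $[i=d^{(b)}]$.

\begin{lemma}\label{table}
Suppose that $r+4\leq2\rho-6$ and that entrywise products of arity $r+4$ are definable. Let $\chi(m,d,i)\in\{0,1\}$, for $0\leq d<m^R$ and $i\in[m]^r$, be computable in time polynomial in $\log m$. If $m_0$ is large enough, then the array $i\mapsto\sum_d\chi(m,d,i)\Pi_d$ is definable.
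\end{lemma}
\begin{IEEEproof}
We use a tableau, as in \cite{cook}. Take a Turing machine with one tape of $m$ cells and marked ends. Separate tracks hold the coordinates of $i$ and the digits of $d$ in unary. The machine converts these numbers and $m$ to binary, computes $\chi$, and stops with the answer in cell $0$. For large $m$ it stays on the tape and needs fewer than $m^3$ steps.

Let $\gamma$ range over the possible contents of a cell, including the state if the head is there. For each $\gamma$ introduce an unknown array $X_\gamma(i,y,t)$. Here $y\in[m]$ is the cell and $t\in[m]^3$ is the time in base $m$.

The indicator $I_\gamma(i,y)$ of the initial contents is a fixed polynomial in the arrays $[y<i_l]$, $\sum_{s>y}p_b(s)$, $[y=0]$ and $[y=m-1]$. These are obtained by local maps. The map that increases $t$ by one is $S_u+S_vW_u+S_wW_vW_u$. Here $u,v,w$ are the registers holding the digits of $t$, starting from the lowest, and
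\[
W=L(1-T)^{-1}(1-TS)=\kb{0}{m-1}.
\]
We can therefore impose
\[
X_\gamma(i,y,t)=[t=0]I_\gamma(i,y)+[t>0]\sum X_{\gamma_1}(i,y-1,t-1)X_{\gamma_2}(i,y,t-1)X_{\gamma_3}(i,y+1,t-1).
\]
The sum runs over the triples that produce $\gamma$ in one step. A missing neighbour is treated as an extra symbol, whose indicator is $[y=0]$ or $[y=m-1]$.

By induction on $t$ these equations have exactly one solution. It acts on each $M_d$ by the scalars that describe the run on $(m,d,i)$. Reading cell $0$ at the last time gives the required array.
\end{IEEEproof}

Since $\rho-3\geq14$, equation \eqref{small} lets us apply Lemma~\ref{table} with $r\leq10$. So we have every local map given by a polynomial-time computable $0/1$ table of arity at most $10$. The next lemma uses the sum-of-squares weights of Strassen \cite{strassen}.

\begin{lemma}\label{product}
If $m_0$ is large enough, then entrywise products of arity at most $a+5$ are definable.
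\end{lemma}
\begin{IEEEproof}
Put $h=\rho-6$, so that $2h=a+5$, and assume $m_0\geq4h$. After adding dummy arguments, the two arrays are $X(u,v)$ and $Y(u,v)$ with $u,v\in[m]^h$. Regard them as zero elsewhere on $\mathbb{Z}^h\times\mathbb{Z}^h$.

Fix $\kappa\in\{0,1\}^h$, and write $\hat w=w+m\kappa$ for $w\in[m]^h$. Let $\lambda$ and $\lambda'$ be residues modulo $m^3$, each stored as three arguments. With $\|\cdot\|$ the Euclidean norm, put
\[
A(u,\lambda,w)=X(u,\hat w-u)\,\big[\lambda\equiv\|\hat w-u\|^2\big],\qquad
B(w,v,\lambda')=Y(\hat w-v,v)\,\big[\lambda'\equiv-2\,\hat w\cdot v\big].
\]
The array $A$ is obtained from $X(u,v)[\lambda=0]$ by $h$ local maps. The $l$-th of them sends $(u_l,v_l,\lambda)$ to $(u_l,\,u_l+v_l-m\kappa_l,\,\lambda+v_l^2)$, and discards the entry if the middle value is outside $[m]$. Its table has arity $10$. The array $B$ is obtained in the same way.

Contract $A$ and $B$ over $w$. The result has arity $2h+6=2\rho-6$. By $h$ more local maps, add $\|v\|^2+2\,u\cdot v$ to $\lambda$. Then sum over the pairs with $\lambda+\lambda'\equiv0$, which is one more local map. We have
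\[
\|\hat w-u\|^2-2\,\hat w\cdot v+\|v\|^2+2\,u\cdot v=\|\hat w-u-v\|^2<4hm^2\leq m^3 .
\]
So only a term with $\hat w=u+v$ can survive. The resulting array is $X(u,v)Y(u,v)$ if $u+v-m\kappa\in[m]^h$, and is zero otherwise. Each pair $(u,v)$ satisfies this condition for exactly one $\kappa$. Summing over the $2^h$ choices of $\kappa$ gives the product.
\end{IEEEproof}

Consequently, Lemma~\ref{table} applies in every arity $r\leq a+1$.

\subsection{Imposing the systems $\Phi_d$}
Choose $m_0$ so large that $\Phi_d$ has size at most $m^a$ whenever $m\geq m_0$ and $d<m^R$. This is possible because $a>(2-\epsilon)R$. Pad $\Phi_d$ to size $m^a$ with trivial equations, and let $\Phi_0$ be trivial. Identify indices with elements of $[m]^a$. The four index maps in \eqref{standard} become maps $\pi_{0,d},\ldots,\pi_{3,d}$ from $[m]^a$ to itself, computable in time polynomial in $\log m$.

\begin{lemma}\label{gather}
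Let $\pi_d$ be one of these four families of maps. If $m_0$ is large enough, then the operation taking an array $x$ of arity $a$ to the array $j\mapsto\sum_d\Pi_d\,x(\pi_d(j))$ is definable.
\end{lemma}
\begin{IEEEproof}
Burckel, Gioan and Thom\'e \cite{bgt} proved that every map from $[m]^a$ to itself is a composition of at most $4a-3$ maps, each of which changes only one fixed coordinate. Put $\tau=a(4a-3)$. Inserting identity maps, we can write $\pi_d=\phi_{1,d}\circ\cdots\circ\phi_{\tau,d}$, where $\phi_{t,d}$ changes only coordinate $t \bmod a$. Let $j[t,s]$ denote $j$ with this coordinate replaced by $s$.

The maps $\phi_{t,d}$ need not be easy to compute, so we introduce unknowns for them. For $1\leq t\leq\tau$ take an unknown array $G_t(j,s)$ of arity $a+1$. For each coordinate $l$ and for $0<t<\tau$ take an unknown array $\Lambda_{t,l}(j,v)$ of the same arity. Using Lemma~\ref{table}, put
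\[
\Lambda_{0,l}(j,v)=[j_l=v],\qquad \Lambda_{\tau,l}(j,v)=\sum_d[\pi_d(j)_l=v]\,\Pi_d .
\]
Starting from $y_0=x$, impose for $1\leq t\leq\tau$ the equations
\begin{gather}
\sum_sG_t(j,s)=1,\qquad \Lambda_{t,l}(j,v)\,G_t(j,s)=G_t(j,s)\,\Lambda_{t-1,l}(j[t,s],v),\label{route}\\
y_t(j)=\sum_sG_t(j,s)\,y_{t-1}(j[t,s]).\label{carry}
\end{gather}
All arities are at most $a+2$, so Lemma~\ref{product} applies. The output is $y_\tau$.

The equations have a solution. Let $G_t(j,s)$ act on $M_d$ as $[\phi_{t,d}(j)=j[t,s]]$, and let $\Lambda_{t,l}(j,v)$ act on $M_d$ as $[(\phi_{1,d}\circ\cdots\circ\phi_{t,d})(j)_l=v]$.

Now take any solution. Its entries need not commute. Expanding \eqref{carry} gives
\[
y_\tau(j)=\sum_\omega G_\omega\,x(i_\omega).
\]
Here $\omega$ runs over the sequences of $\tau$ coordinate replacements that start at $j$, the index $i_\omega$ is the end point, and $G_\omega$ is the ordered product of the corresponding entries of $G_\tau,\ldots,G_1$. By \eqref{route},
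\[
\sum_\omega G_\omega=1,\qquad \Lambda_{\tau,l}(j,v)\,G_\omega=[(i_\omega)_l=v]\,G_\omega .
\]
Multiply the second identity on the left by $\Pi_d$, and take $v=\pi_d(j)_l$ for each $l$. This shows that $\Pi_dG_\omega=0$ unless $i_\omega=\pi_d(j)$. The first identity then gives $\Pi_dy_\tau(j)=\Pi_dx(\pi_d(j))$, as required.
\end{IEEEproof}

Introduce an unknown array $x$ of arity $a$. Let $y^{(0)},\ldots,y^{(3)}$ be the four arrays obtained from it by Lemma~\ref{gather}. Impose
\begin{equation}\label{check}
p_b(i)x(j)=x(j)p_b(i),\qquad x(0)=0,\qquad x(1)=1,\qquad y^{(0)}(j)=y^{(1)}(j)+y^{(2)}(j)y^{(3)}(j).
\end{equation}
These equations say exactly that the entries of $x$ preserve every $M_d$ and satisfy $\Phi_d$ on it.

It remains to define $E$. For each $b$, the operators
\[
J_b=\sum_i\kb ii\otimes p_b(i),\qquad J'_b=\sum_i\kb ii\otimes\sum_{s>i}p_b(s),
\]
acting on register $b$ and on $M$, are definable. Store the corresponding arrays of arity $2$ on register $1$, open the other registers, and conjugate by a swap. Put
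\[
E=\sum_{b=0}^{R-1}J'_b\prod_{c>b}J_c ,
\]
and impose $E^2=E$. On $(\F^m)^{\otimes R}\otimes M_d$, the operator $E$ projects onto the coordinates $(i_0,\ldots,i_{R-1})$ with $\sum_bi_bm^b<d$. So on a standard space
\begin{equation}\label{rank}
\operatorname{rank}E=\sum_dd\,\dim M_d .
\end{equation}

\subsection{Completion of the proof}
Fix $m_0$ satisfying all the lower bounds above. Let $\Theta$ be the finite set of all the equations imposed so far, and put $\Gamma=m_0^R$.

\emph{In every solution of $\Theta$, the rank of $E$ is zero or has the form \eqref{sum}.} By Lemma~\ref{nil} each $S_b$ is nilpotent. Keep this fact, and discard the equations \eqref{nileq} and their auxiliary operators. We use induction on $\dim V$. If $V\neq0$, Lemma~\ref{frame} gives a non-zero standard subspace $V'$ that is invariant under all the remaining operators. By \eqref{check} and \eqref{rank}, the assertion holds on $V'$. The quotient $V/V'$ satisfies the remaining equations, and each $S_b$ is nilpotent on it. So the assertion holds there by induction. Since $E$ is idempotent, its rank on $V$ is the sum of its ranks on $V'$ and $V/V'$.

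\emph{If $D$ has the form \eqref{sum}, then $\Theta$ has a solution with $\operatorname{rank}E=D$ and $\dim V\leq\Gamma D$.} By taking direct sums, it is enough to treat $D=d\mu$, where $\Phi_d$ has a solution of order $\mu$. Let $m\geq m_0$ be least with $m^R>d$. Either $m=m_0$ or $m^R\leq2^R(m-1)^R\leq2^Rd$. In both cases $m^R\leq\Gamma d$. Take the standard space with $M=M_d=\F^\mu$, and let $x$ be the given solution, padded with zeros. Lemma~\ref{nil} supplies the operators in \eqref{nileq}, and definability supplies all the other auxiliary operators. By \eqref{rank}, the rank of $E$ is $d\mu$.

Finally, consider unknown $\Gamma D\times\Gamma D$ matrices: an idempotent $I_0$, and a matrix $X=I_0XI_0$ for each unknown $X$ of $\Theta$. Impose $\Theta$ with $I_0$ in place of $1$. Add a $\Gamma D\times D$ matrix $\alpha$ and a $D\times\Gamma D$ matrix $\beta$, with
\[
\beta\alpha=I_D,\qquad \alpha\beta=E .
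\]
Written in $D\times D$ blocks, these equations form a system $\Sigma$ that does not depend on $D$ or $\F$. It has a solution of order $D$ if and only if $\Theta$ has a solution with $\dim V\leq\Gamma D$ and $\operatorname{rank}E=D$, the space $V$ being the image of $I_0$. By the two preceding paragraphs, this holds if and only if $D$ has the form \eqref{sum}. \hfill$\blacksquare$

\end{document}
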